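# ALMOST SURE CONVERGENCE OF A MINIMIZATION ALGORITHM WITH NOISY OBSERVATIONS FOR NONDEGENERATE FUNCTIONS ON A CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected improvement algorithm with noisy observations is known to converge on a finite set. Here it is studied, without modification, on the $n$-dimensional cube. The statistical model is a Matérn random function of smoothness $\nu>\max(2,3n/2)$, and the utility is of power order at zero. The objective is a fixed element of the Hilbert space of the model, with nondegenerate critical points on the cube and on its faces. Such functions form an open dense set. For martingale difference errors with bounded conditional fourth moments, it is proved that, with probability one, the conditional mean converges uniformly, the estimate of the minimum converges to the global minimum, and the total loss of $k$ observations is $O(\sqrt k\log^3k)$.

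**Key words:** global optimization, noisy observations, expected improvement, almost sure convergence.

**1. Introduction. Statement of the problem.** When a multimodal function can only be measured with error, a statistical model serves both to filter the noise and to choose the next measurement. Žilinskas (1986) derived procedures of this kind from axioms of rational choice, and Katkauskaitė (1990) studied the following one.

Let $A=[0,1]^n$. The value $f^*=\min_Af$ is sought from observations $z_i=f(x_i)+\varepsilon_i$. The model is a Gaussian random function with zero mean and covariance $R$, observed with independent Gaussian errors of variance $\sigma^2>0$. Let $m_k(x)$ and $s_k(x)$ be its conditional mean and conditional standard deviation after $k$ observations. The algorithm is

$$y_{0k}=\min_{x\in A}m_k(x),\qquad x_{k+1}\in\arg\max_{x\in A}U_k(x),\qquad U_k(x)=Mu\big(y_{0k}-m_k(x)+s_k(x)\eta\big).\tag{1}$$

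Here $u$ is a utility function, and the expectation $M$ is taken over a standard Gaussian variable $\eta$. For $u(t)=\max(t,0)$ this is now called expected improvement over the best posterior mean.

Theorem 1 of Katkauskaitė (1990) states that $y_{0k}$ converges in probability to the minimum when the errors are Gaussian and $A$ is replaced by a finite lattice. Ryzhov (2016) found the limiting allocation of observations on a finite set for a model with independent values.

On a continuous domain, Vazquez and Bect (2010) and Bull (2011) treated exact observations. The multivariate results with noise are of two kinds. In the first, $f$ is drawn from the model. Thus Bect et al. (2019) prove consistency of related sequential designs, and J. Wang et al. (2025) bound the total loss of expected improvement under a Matérn model by $k^{(3\nu+2n)/(4\nu+2n)}$, up to logarithms. Such theorems say nothing about a given $f$, and the whole Hilbert space of the model has probability zero. In the second kind, $f$ is fixed but the algorithm is changed. The variance is inflated (Z. Wang and de Freitas, 2014; Tran-The et al., 2022), or $y_{0k}$ is replaced by a confidence bound and observations are replicated (S. Wang et al., 2026). I know of no published convergence theorem for (1) itself with noise, a fixed objective and a multidimensional continuous domain.

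This paper proves such a theorem under the following assumptions.

*A1.* The covariance is of Matérn type: it is stationary, with spectral density proportional to $(1+|B\omega|^2)^{-q}$. Here $B$ is a nonsingular matrix, $q=\nu+n/2$, and $\nu>\max(2,3n/2)$.

*A2.* The utility is nondecreasing and vanishes on $(-\infty,0]$. For some $p,c_1,c_2>0$ we have $c_1t^p\le u(t)\le c_2t^p$ on $(0,1]$, and $Mu(s\eta)<\infty$ for all $s>0$.

*A3.* For some filtration $(\mathcal F_k)$, both $\varepsilon_k$ and $x_{k+1}$ are $\mathcal F_k$-measurable, $M(\varepsilon_{k+1}\mid\mathcal F_k)=0$, and $M(\varepsilon_{k+1}^4\mid\mathcal F_k)$ is bounded by a constant. The true variance need not equal $\sigma^2$.

*A4.* The function $f$ is the restriction to $A$ of an element of the Sobolev space $H^q(\mathbb R^n)$. For every closed face $F$ of positive dimension, including $A$ itself, the Hessian of $f|_F$ is nonsingular wherever the gradient of $f|_F$ vanishes.

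The space $H^q(\mathbb R^n)$ is the reproducing kernel Hilbert space of the model, and it embeds in $C^2$ because $\nu>2$. The nondegeneracy in A4 is an open condition in $C^2(A)$. By Sard's theorem applied to the gradients on the faces, it holds for $f(x)+b\cdot x$ for every $f\in C^2(A)$ and almost every $b\in\mathbb R^n$. So A4 describes an open dense subset of $H^q(A)$. Several global minimizers, and minimizers on the boundary, are allowed.

We also allow $k_0\ge0$ arbitrary initial points and inexact maximization. All that is required is $U_k(x_{k+1})\ge\theta\max_AU_k$ for $k\ge k_0$, with a fixed $\theta\in(0,1]$.

Under A1–A4, Theorem 1 below shows that $m_k\to f$ uniformly and $y_{0k}\to f^*$ with probability one. Theorem 2 gives a rate whose exponent does not depend on $n$. The lattice is thus replaced by the cube, convergence in probability by almost sure convergence, and Gaussian errors by A3. The price is the restrictions in A1, A2 and A4, which the lattice theorem does not need. Rougher Matérn models, the Gaussian covariance and degenerate objectives are not covered. The bounds are asymptotic and have random constants.

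The difficulty is that (1) explores only to about $\sqrt{\log k}$ standard deviations, whereas general error bounds for adaptively chosen points are much wider. We first show that the observations gather at the critical points of $f$, which reduces the error to $O(\sqrt{\log k})$ standard deviations. We then show that it is $o(\sqrt{\log k})$ standard deviations away from those points, so that the algorithm cannot stay at a local minimum. A rescaling argument handles the neighbourhoods of the global minimizers.

Several tools are borrowed. The recursion in Lemma 1 is that of Lai and Wei (1982). Lemma 2 uses the argument behind the inequality of Glaeser (1963). Lemma 3 combines the projection bound of Vakili et al. (2021) with the idea that concentrated observations carry little information, which Iwazaki (2025) used for an upper confidence bound algorithm. The cut-off argument is standard in elliptic theory, and the limit measure in the proof of Theorem 1 follows Lions (1985).

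**2. Convergence of the algorithm on the cube.** We begin with the conditional mean and variance. After a change of units, $\sigma=1$. Let $H=H^q(\mathbb R^n)$ carry the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ for which $R$ is the reproducing kernel, and fix an extension of $f$ in $H$. Put

$$\langle g,g'\rangle_k=\langle g,g'\rangle+\sum_{i\le k}g(x_i)g'(x_i),\qquad \|g\|_k^2=\langle g,g\rangle_k .$$

Let $\varphi_i=R(\cdot,x_i)$ and $P_k=E+\sum_{i\le k}\varphi_i\otimes\varphi_i$, where $E$ is the identity. The Gaussian conditioning formulae are

$$m_k=P_k^{-1}\sum_{i\le k}z_i\varphi_i,\qquad s_k(x)^2=\langle R(\cdot,x),P_k^{-1}R(\cdot,x)\rangle .$$

With $e_k=m_k-f$, they give

$$\langle e_k,g\rangle_k=\sum_{i\le k}\varepsilon_ig(x_i)-\langle f,g\rangle\quad(g\in H),\qquad s_k(x)=\sup_{g\ne0}\frac{|g(x)|}{\|g\|_k}.\tag{2}$$

In particular $s_k(x)$ is nonincreasing in $k$. Writing $R_0=R(x,x)$ and taking $g=R(\cdot,x)$, we find $R_0/(1+kR_0)\le s_k(x)^2\le R_0$.

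We use the notation

$$v_k=s_k(x_{k+1}),\qquad \ell_k=\log(k+3),\qquad \beta_k^2=\ell_k+\sum_{t=0}^{k-1}v_t^2 .$$

For a finite set $I$ of indices let $R_I=(R(x_i,x_j))_{i,j\in I}$ and $\Gamma(I)=\log\det(E+R_I)$. Successive Schur complements give $\Gamma(\{1,\dots,k\})=\sum_{t<k}\log(1+v_t^2)$. This lies between two constant multiples of $\sum_{t<k}v_t^2$.

Assumptions A1–A4 hold throughout. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the realization, but not on the step number.

**Lemma 1.** With probability one:

(a) $\|e_k\|_k\le C\beta_k$, and hence $|e_k(x)|\le C\beta_ks_k(x)$ for all $x$.

(b) $e_k/\beta_k\to0$ weakly in $H$.

(c) For every open ball $O$ with rational centre and radius, the sets $I_k=\{i\le k:x_i\in O\}$ satisfy

$$\Big|\sum_{i\in I_k}\varepsilon_ig(x_i)\Big|\le C_O\,(1+\Gamma(I_k))^{1/2}\,\|g\|_k\qquad\text{for all }k\text{ and all }g\in H.$$

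**Proof.** We use the following law of large numbers (Chow, 1965). Let martingale differences have finite conditional variances $w_t$. Then almost surely their partial sums converge if $\sum w_t<\infty$, and are $o(\sum_{t\le k}w_t)$ otherwise.

Put $b_t=e_t(x_{t+1})$ and $\psi_t=P_t^{-1}\varphi_{t+1}$. We have $e_t=P_t^{-1}(\sum_{i\le t}\varepsilon_i\varphi_i-f)$, and the rank one update gives

$$P_{t+1}^{-1}=P_t^{-1}-\frac{\psi_t\otimes\psi_t}{1+v_t^2},\qquad e_{t+1}-e_t=\frac{\varepsilon_{t+1}-b_t}{1+v_t^2}\,\psi_t .\tag{3}$$

Expanding $\|e_{t+1}\|_{t+1}^2$ and summing over $t$, we obtain

$$\|e_k\|_k^2+\sum_{t<k}\frac{b_t^2}{1+v_t^2}=\|f\|^2+\sum_{t<k}\frac{v_t^2\varepsilon_{t+1}^2}{1+v_t^2}+2\sum_{t<k}\frac{b_t\varepsilon_{t+1}}{1+v_t^2}.$$

The terms of the first sum on the right have conditional means and variances at most $Cv_t^2$, so that sum is $O(1+\sum_{t<k}v_t^2)$. The second sum is $O(1)+o(\sum_{t<k}b_t^2)$. Therefore

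$$\|e_k\|_k^2+\sum_{t<k}b_t^2\le C\Big(1+\sum_{t<k}v_t^2\Big),\tag{4}$$

which proves (a).

For (c), repeat this argument with $f=0$ and with $\varphi_i$ replaced by $\varphi_i\mathbf 1\{x_i\in O\}$, which is $\mathcal F_{i-1}$-measurable. Then apply the Cauchy–Schwarz inequality in the corresponding identity (2). The corresponding norm of $g$ is at most $\|g\|_k$, and there are countably many balls.

For (b), fix $g\in H$ and put $a_t=\langle g,\psi_t\rangle/(1+v_t^2)$. The first identity in (3) gives $\sum_ta_t^2\le\|g\|^2$. The second gives

$$\langle e_k,g\rangle=-\langle f,g\rangle+\sum_{t<k}a_t\varepsilon_{t+1}-\sum_{t<k}a_tb_t .$$

The first sum converges almost surely. By (4), the terms of the last sum with $t\ge j$ contribute at most $C\beta_k(\sum_{t\ge j}a_t^2)^{1/2}$. Since $\beta_k\to\infty$ and $j$ is arbitrary, $\langle e_k,g\rangle=o(\beta_k)$. This holds simultaneously for a countable dense set of $g$, and together with (a) it proves (b). The lemma is proved.

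From now on we fix a realization for which Lemma 1 holds. All remaining arguments are deterministic.

We turn to the choice of the next point. Let $\phi$ be the standard Gaussian density. For $0<s\le R_0^{1/2}$ and $\zeta\ge0$,

$$cs^pe^{-\zeta^2}\le Mu(s\eta-s\zeta)=\int_0^\infty u(st)\phi(t+\zeta)\,dt\le Cs^pe^{-\zeta^2/2}.$$

For the lower bound, integrate over $t\le R_0^{-1/2}$ and use $(t+\zeta)^2/2\le t^2+\zeta^2$. For the upper bound, use $\phi(t+\zeta)\le\phi(t)e^{-\zeta^2/2}$ and $Mu(s\eta)\le Cs^p$. The latter follows from A2, since the event $s\eta>1$ contributes $O(s^{-1}e^{-1/(4s^2)})$.

Put $d_k=m_k-y_{0k}$, which is nonnegative on $A$, and $\zeta_k=d_k/s_k$. For $k\ge k_0$ the rule of choice now implies

$$s_k(y)^p\,e^{-\zeta_k(y)^2}\le Cv_k^p\,e^{-\zeta_k(x_{k+1})^2/2}\qquad(y\in A).\tag{5}$$

Let $S$ consist of the vertices of $A$ and the critical points of all the restrictions $f|_F$. By A4 it is finite, and it contains the set $S^*$ of global minimizers. Write $D(x)$ for the distance from $x$ to $S$. On every closed face $F$ of positive dimension,

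$$D(y)\le C\,|\nabla(f|_F)(y)|\qquad(y\in F).\tag{6}$$

Near a critical point of $f|_F$ this follows from the nonsingularity of the Hessian, and elsewhere from compactness.

**Lemma 2.** For $k\ge k_0$, the point $x=x_{k+1}=(x^1,\dots,x^n)$ satisfies

$$|f(x)-y_{0k}|\le C\beta_kv_k,\tag{7}$$

$$\rho\,|\partial_jf(x)|\le C(\beta_kv_k+\beta_k^2\rho^2)\qquad\text{for }0\le\rho\le\min(x^j,1-x^j),\tag{8}$$

$$D(x)^2\le C\beta_k^3v_k .\tag{9}$$

**Proof.** Write $v=v_k$, $\beta=\beta_k$ and $\zeta=\zeta_k(x)$. Take for $y$ in (5) a minimizer of $m_k$. Since $\zeta_k(y)=0$ and $s_k(y)^2\ge c/(k+1)$, we get $\zeta^2\le C\ell_k\le C\beta^2$. As $|f(x)-y_{0k}|\le|e_k(x)|+\zeta v$, this proves (7).

If $s_k(y)/v$ exceeds a suitable constant, then (5) gives $\zeta_k(y)^2\ge1+\zeta^2/2\ge(1+\zeta)^2/3$. So in every case

$$s_k(y)\le C\Big(v+\frac{d_k(y)}{1+\zeta}\Big)\qquad(y\in A).\tag{10}$$

Let $y^\pm\in A$ be obtained from $x$ by adding $\pm\rho$ to the $j$-th coordinate. The second derivatives of $m_k$ are bounded by $C\|m_k\|\le C\beta$, so

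$$d_k(y^+)+d_k(y^-)\le2\zeta v+C\beta\rho^2 .$$

Both terms on the left are nonnegative. Hence (10) gives $s_k(y^\pm)\le C(v+\beta\rho^2)$. By Lemma 1(a) and (7),

$$f(y^\pm)\ge y_{0k}-|e_k(y^\pm)|\ge f(x)-C(\beta v+\beta^2\rho^2).$$

Taylor's formula for $f$ now yields (8).

Put $\tau=\beta^{3/2}v^{1/2}$. For each $j$ there are two possibilities. Either $\min(x^j,1-x^j)<(v/\beta)^{1/2}\le\tau$, or (8) applies with $\rho=(v/\beta)^{1/2}$ and gives $|\partial_jf(x)|\le C\tau$. Move every coordinate of the first kind to the nearer of $0$ and $1$. The resulting point $y$ satisfies $|y-x|\le C\tau$ and lies in a face $F$ whose free coordinates are those of the second kind. If $F$ is a vertex, then $D(y)=0$. Otherwise $|\nabla(f|_F)(y)|\le C\tau$, and (6) gives $D(y)\le C\tau$. In both cases $D(x)\le C\tau$, which is (9). The lemma is proved.

**Lemma 3.** There is $\gamma<2$ such that, for all $k$ and all $I\subset\{1,\dots,k\}$,

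$$\Gamma(I)\le C\log(2+|I|)+C\beta_k^\gamma .\tag{11}$$

Moreover,

$$\beta_k^2\le C\ell_k,\qquad\sum_{i\le k}D(x_i)^4\le C\ell_k^4 .\tag{12}$$

**Proof.** Write $\beta=\beta_k$. Squaring (9) and summing over the steps, we get

$$\sum_{i\le k}D(x_i)^4\le C\beta^8 .\tag{13}$$

We need two properties of $\Gamma$. First, it is subadditive over disjoint sets, by Fischer's determinant inequality. Second, suppose that a closed subspace $H'\subset H$ has codimension at most $N$, and that $g(x_i)^2\le w_i\|g\|^2$ for all $g\in H'$ and $i\in I$. Then

$$\Gamma(I)\le N\log(1+R_0|I|)+\sum_{i\in I}w_i .\tag{14}$$

Indeed, projecting the $\varphi_i$ onto $H'$ and its orthogonal complement splits $R_I$ into two Gram matrices $R'+R''$. Here $\operatorname{tr}R'\le\sum w_i$, while $R''$ has rank at most $N$ and norm at most $R_0|I|$. Concavity of $\log\det$ gives $\Gamma(I)\le\log\det(E+R'')+\operatorname{tr}R'$, and (14) follows.

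Choose a noninteger $a$ with $\max(2,3n/2)<a<\nu$. The space $H$ embeds in the Hölder space $C^a$. So if all derivatives of $g$ of orders $0,\dots,\lfloor a\rfloor$ vanish at a point $y$, then

$$|g(x)|\le C\|g\|\,|x-y|^a .\tag{15}$$

Put $K=4/(a-2)$. Split $I$ into the set $I'$ where $D(x_i)\le\beta^{-K}$ and the remainder $I''$.

For $I'$, define $H'$ by the vanishing of these derivatives at all points of $S$. Its codimension is bounded. By (15) and (13) we may take $w_i=CD(x_i)^{2a}$, with $\sum_{I'}w_i\le C\beta^{8-K(2a-4)}=C$. Thus $\Gamma(I')\le C\log(2+|I|)$.

For $I''$, (13) gives $|I''|\le C\beta^{8+4K}$. These points lie in at most $C\log(2\beta)$ of the sets

$$A_j=\{x\in A:\ 2^{-j-1}<D(x)\le2^{-j}\}.$$

Put $h=\beta^{-8/(2a+n)}$. Cover each such $A_j$ by at most $C(1+h^{-n}2^{-jn(1-2/a)})$ balls of radius $h2^{-2j/a}$. Since $a>2$, the total number of balls is at most $C(h^{-n}+\log(2\beta))$. Define $H'$ by the vanishing of the same derivatives at all their centres. By (15) we may take $w_i=Ch^{2a}D(x_i)^4$, so $\sum_{I''}w_i\le Ch^{2a}\beta^8=Ch^{-n}$. Now (14) gives

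$$\Gamma(I'')\le C\big(\beta^{8n/(2a+n)}+\log(2\beta)\big)\log(2\beta).$$

The exponent $8n/(2a+n)$ is less than $2$ because $a>3n/2$. This proves (11).

For $I=\{1,\dots,k\}$, (11) yields $\beta^2\le C\ell_k+C\beta^\gamma$. Hence $\beta^2\le C\ell_k$, and (13) gives the rest of (12). The lemma is proved.

Call an open ball with rational centre and radius *sparse* if the number of indices $i\le k$ for which it contains $x_i$ is $O(\ell_k^4)$.

**Lemma 4.** If $O$ is sparse, then $|e_k(y)|/s_k(y)=o(\ell_k^{1/2})$ uniformly on compact subsets of $O$.

**Proof.** Take $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ on the given compact set. Let $X$ be the bounded operator of multiplication by $\chi$ on $H$.

We first check that $X^*-X$ is compact. Put $W(\omega)=(1+|B\omega|^2)^{q/2}$. Up to constant factors, the map $g\mapsto W\hat g$ is an isometry into $L_2$, and it turns $X$ into the integral operator with kernel $\hat\chi(\omega-\omega')W(\omega)/W(\omega')$. The kernel $\hat\chi(\omega-\omega')$ defines a self-adjoint operator, and the difference of the two kernels is bounded in absolute value by

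$$C\,|\hat\chi(\omega-\omega')|\,\frac{(1+|\omega-\omega'|)^q}{1+|\omega'|}.$$

The part of this difference with $|\omega'|\le N$ is a Hilbert–Schmidt operator. The remainder has norm $O(1/N)$ by Young's inequality. So $X$ is a self-adjoint operator plus a compact one, as required.

By (11) and (12), the indices $I_k$ of the observations in $O$ satisfy $\Gamma(I_k)=o(\ell_k)$. Also $\|\chi^2e_k\|_k\le C\|e_k\|_k\le C\ell_k^{1/2}$. Taking $g=\chi^2e_k$ in (2) and applying Lemma 1(c), we obtain $\langle e_k,\chi^2e_k\rangle_k=o(\ell_k)$. On the other hand,

$$\langle e_k,\chi^2e_k\rangle_k=\|\chi e_k\|_k^2+\langle(X^*-X)e_k,\chi e_k\rangle .$$

By Lemma 1(b) and (12), $e_k/\ell_k^{1/2}\to0$ weakly. Compactness of $X^*-X$ therefore makes the last term $o(\ell_k)$. Thus $\|\chi e_k\|_k=o(\ell_k^{1/2})$. Finally, (2) gives $|e_k(y)|\le s_k(y)\|\chi e_k\|_k$ wherever $\chi(y)=1$. The lemma is proved.

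We shall also need two local Sobolev inequalities. For the ball $Q=Q(y,r)$ with centre $y$ and radius $r$, put $Q^+=Q\cap(y+\mathbb R^n_+)$, where $\mathbb R^n_+=[0,\infty)^n$. Let $|g|_Q$ be the seminorm of order $q$. According as $q$ is or is not an integer, $|g|_Q^2$ equals

$$\sum_{|\alpha|=q}\int_Q(\partial^\alpha g)^2dx\qquad\text{or}\qquad\sum_{|\alpha|=\lfloor q\rfloor}\int_Q\int_Q\frac{(\partial^\alpha g(x)-\partial^\alpha g(x'))^2}{|x-x'|^{n+2(q-\lfloor q\rfloor)}}\,dx'\,dx .$$

The same expressions, with the inner integral of the second extended to $\mathbb R^n$, define a measure $\mathcal D_g$. It satisfies $|g|_Q^2\le\mathcal D_g(Q)$ and $\mathcal D_g(\mathbb R^n)\le C\|g\|^2$.

On the unit ball, the $H^q(Q)$-distance from $g$ to the polynomials of degree less than $q$ is at most $C|g|_Q$ (Dupont and Scott, 1980). The supremum over $Q^+$ is a norm on these polynomials, and $H^q(Q)$ embeds in $C(\overline Q)$. Hence $|g|_Q+\sup_{Q^+}|g|$ is an equivalent norm on $H^q(Q)$. Fix a smooth $\chi$ compactly supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$, and put $\chi_Q(x)=\chi((x-y)/r)$. Rescaling gives, with constants independent of $Q$,

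$$\sup_Q|g|\le C\Big(r^\nu|g|_Q+\sup_{Q^+}|g|\Big),\tag{16}$$

$$\|\chi_Qg\|\le C\Big(|g|_Q+r^{-\nu}\sup_{Q^+}|g|\Big)\qquad(r\le1).\tag{17}$$

**Theorem 1.** Let $f$ be minimized on $A=[0,1]^n$ by the algorithm (1), and let A1–A4 hold. Then with probability one

$$\max_{x\in A}|m_k(x)-f(x)|\to0\qquad(k\to\infty).$$

In particular, $y_{0k}\to f^*$, and $f(\hat x_k)\to f^*$ for any choice of minimizers $\hat x_k$ of $m_k$ on $A$.

**Proof.** *Step 1. An inequality at steps with small variance.* Let $T$ be the set of $t>k_0$ with $v_t\le t^{-1/3}$. By (12), $\sum_{t\le k}v_t^2=O(\ell_k)$, so $T$ meets $[k/2,k]$ for all large $k$.

For large $t\in T$, (5) shows that $s_t(y)\ge t^{-1/6}$ implies $\zeta_t(y)^2\ge(p/6)\log t-C\ge c\ell_t$. Thus

$$s_t(y)\le t^{-1/6}+C\ell_t^{-1/2}d_t(y)\qquad(y\in A).$$

Applying this and Lemma 1(a) at a minimizer of $m_t$, we get $y_{0t}\ge f^*-o(1)$. Consequently, as $t\to\infty$ in $T$,

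$$\ell_t^{1/2}s_t(y)\le C_0\big(f(y)-f^*+|e_t(y)|\big)+o(1)\qquad\text{uniformly in }y\in A.\tag{18}$$

*Step 2. Convergence away from the global minimizers.* Let a compact set $A'\subset A$ be covered by sparse balls. By Lemma 4, the term $|e_t(y)|$ in (18) can be absorbed into the left side on $A'$. So $\ell_t^{1/2}s_t\le C$ on $A'$ for $t\in T$. Since $s_k$ is nonincreasing and $T$ meets $[k/2,k]$, such a bound holds for all $k$. A second use of Lemma 4 gives

$$\max_{A'}|e_k|\to0 .\tag{19}$$

By (12), every rational ball whose closure misses $S$ is sparse. Hence $m_k\to f$ at each point of the dense set $A\setminus S$, and so $\limsup y_{0k}\le f^*$.

Now let $O$ be a rational ball with $f\ge f^*+\delta$ on $O\cap A$ for some $\delta>0$. If $x_{t+1}\in O$ and $t$ is large, then (7) and (12) give $v_t^2\ge c/\ell_t$. By (12) this happens for only $O(\ell_k^2)$ values of $t<k$, so $O$ is sparse. Therefore (19) holds for every compact $A'\subset A\setminus S^*$.

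*Step 3. Uniform convergence along $T$.* Suppose that along a subsequence of $T$

$$\max_A|e_t|=|e_t(y_t)|\ge\delta>0,\qquad y_t\in A.$$

We pass to further subsequences as needed. By Step 2 we may assume that $y_t$ tends to a point of $S^*$. After reflecting coordinates we may also assume $y_t\in[0,1/2]^n$. Put

$$g_t=e_t/\ell_t^{1/2},\qquad\lambda_t=|g_t(y_t)|,\qquad h_t=\lambda_t^{1/\nu},\qquad G_t(w)=g_t(y_t+h_tw)/\lambda_t .$$

We have $\|g_t\|_t\le C$ and $g_t\to0$ weakly in $H$. The restriction map $H\to C(A)$ is compact, so $h_t\to0$.

For $w$ in a bounded part of $\mathbb R^n_+$ and large $t$, the point $y_t+h_tw$ lies in $A$, and so $|G_t(w)|\le1$. The choice of $h_t$ gives $|G_t|_Q=|g_t|_{y_t+h_tQ}\le C$ for every ball $Q$. Thus the $G_t$ are bounded in $H^q(Q(0,r))$ for each $r$. We may assume that they converge locally uniformly to some $G\in H^q_{\rm loc}(\mathbb R^n)$. Then $|G(0)|=1$, and $|G|\le1$ on $\mathbb R^n_+$.

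Add to $\mathcal D_{g_t}$ a point mass $g_t(x_i)^2$ at $x_i$ for each $i\le t$. Let $\mu_t$ be the image of the resulting measure under $x\mapsto(x-y_t)/h_t$. Its total mass is at most $C\|g_t\|_t^2\le C$. We may therefore assume that $\mu_t$ converges vaguely to a finite measure $\mu$.

Let $V=\{w\in\mathbb R^n_+:G(w)\ne0\}$. Fix $w\in V$ and $r>0$, and put $y=y_t+h_tw$ and $Q=Q(y,h_tr)$. Then $f(y)\to f^*$, while $|e_t(y)|\ge\delta|G(w)|/2$ for large $t$. So (18) gives $s_t(y)\le2C_0|g_t(y)|$ for large $t$. By (2), $|g_t(y)|\le s_t(y)\|\chi_Qg_t\|_t$. Combining these two inequalities with (17), we get

$$\frac1{4C_0^2}\le\|\chi_Qg_t\|_t^2\le C\Big(\mu_t\big(Q(w,r)\big)+r^{-2\nu}\sup_{Q(w,r)^+}G_t^2\Big).$$

In the limit,

$$\mu\big(\overline{Q(w,r)}\big)+r^{-2\nu}\sup_{Q(w,r)^+}G^2\ge c\qquad(w\in V,\ r>0),\tag{20}$$

where $c$ depends on neither $w$ nor $r$.

First take $r=|w|/2$. Since $\mu$ is finite and $|G|\le1$ on $\mathbb R^n_+$, the left side of (20) tends to zero as $|w|\to\infty$. Hence $V$ is bounded. It is not empty, since $0\in V$.

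Let $w_0$ maximize the sum of the coordinates over $\overline V$. Then $G$ vanishes on $w_0+\mathbb R^n_+$, including $w_0$ itself by continuity. By (16),

$$\sup_{Q(w_0,r)}|G|\le Cr^\nu|G|_{Q(w_0,r)}=o(r^\nu)\qquad(r\to0).$$

Now let $w\to w_0$ within $V$, and take $r=|w-w_0|/2>0$. The closed ball in (20) lies in $Q(w_0,4r)\setminus\{w_0\}$, whose $\mu$-measure tends to zero. The second term in (20) tends to zero by the last display. This contradicts (20). Hence $\max_A|e_t|\to0$ along $T$.

*Step 4. Passage to all steps.* For large $k$ choose $t\in T\cap[k/2,k]$. By Lemma 1(a), (12), (18) and Step 3, uniformly in $y\in A$,

$$|e_k(y)|\le C\ell_k^{1/2}s_k(y)\le C\ell_t^{1/2}s_t(y)\le C\big(f(y)-f^*\big)+o(1).$$

For any $\delta>0$, this bounds $|e_k|$ by $C\delta+o(1)$ on $\{f\le f^*+\delta\}$, with $C$ independent of $\delta$. On the compact set $\{f\ge f^*+\delta\}$, Step 2 gives $e_k\to0$ uniformly. Letting $\delta\to0$ completes the proof.

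**3. Estimation of the rate of convergence.** Since the observations are now known to gather at the global minimizers, Lemma 2 bounds the loss at each step. It also suggests a point to report at termination. For $k>k_0$ let $\bar x_k=x_{t+1}$, where $t$ minimizes $v_t$ over $k_0\le t<k$. This is the point whose conditional variance was smallest at the moment when it was chosen.

**Theorem 2.** Under A1–A4, with probability one,

$$\sum_{t\le k}(y_{0t}-f^*)^2=O(\log^6k),\qquad\sum_{t\le k}\big(f(x_t)-f^*\big)=O(\sqrt k\log^3k),$$

$$f(\bar x_k)-f^*=O\big(k^{-1/2}\log^3k\big).$$

The implied constants may depend on the realization.

**Proof.** We show that for all $t\ge k_0$

$$f(x_{t+1})-f^*\le C\beta_t^5v_t .\tag{21}$$

Since $v_t>0$ and $f$ is bounded, it suffices to consider large $t$ with $\beta_t^5v_t\le1$. Write $x=x_{t+1}$, and let $y$ be a point of $S$ nearest to $x$. By (9),

$$|x-y|^2\le C\beta_t^3v_t\le C\beta_t^{-2}\to0 .$$

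By (7) and Theorem 1, $f(x)\to f^*$ along these $t$. As $S$ is finite, $y\in S^*$ for all large such $t$. Taylor's formula then gives

$$f(x)-f^*\le\sum_{j=1}^n|x^j-y^j|\,|\partial_jf(x)|+C|x-y|^2 .$$

If $0<y^j<1$, then $\partial_jf(y)=0$ and the $j$-th term is at most $C|x-y|^2$. If $y^j\in\{0,1\}$, then (8) applies with $\rho=|x^j-y^j|$ and bounds that term by $C(\beta_tv_t+\beta_t^2|x-y|^2)$. Both bounds are at most $C\beta_t^5v_t$, which proves (21).

By (7), also $|y_{0t}-f^*|\le C\beta_t^5v_t$. By (12), $\beta_t^5\le C\ell_k^{5/2}$ for $t\le k$, and $\sum_{t\le k}v_t^2\le C\ell_k$. Squaring and summing gives the first assertion. The second follows from (21) and $\sum_{t<k}v_t\le C(k\ell_k)^{1/2}$. The third follows from (21) and $\min_{k_0\le t<k}v_t\le C(\ell_k/k)^{1/2}$. This completes the proof.

Under A1–A4, therefore, the root mean square error of $y_{01},\dots,y_{0k}$ is $O(k^{-1/2}\log^3k)$ in every dimension. Up to the logarithmic factor, this is the accuracy of averaging $k$ observations at a minimizer known in advance. For an individual $y_{0k}$, Theorem 1 gives convergence, and no rate is claimed.
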